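\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Perimeter surveillance can take logarithmic time to synchronize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the perimeter surveillance algorithm of Kingston, Beard, and Holt, $n$ drones patrol an interval and revise their estimates of its borders and of the size of the team whenever they meet. The drones were conjectured to synchronize within five traversal times. Avigad and van Doorn proved a sharp bound of $2-1/n$ when the estimates are already correct, and left open whether any bound independent of $n$ holds in general. We show that none does. Synchronization can take time $\frac12\ln(n/6)$ or more, even if every drone knows the borders and errs only by overcounting its teammates.

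We also prove upper bounds for incorrect estimates. If the initial border estimates are consistent with the drones' positions and lie in a fixed bounded range, the drones synchronize in time $O(\log^2 n)$. If, in addition, every initial count is at least a fixed positive fraction of its true value, they synchronize in time $O(\log n)$, and this order is optimal.
\end{abstract}

\section{Introduction}

In 2008, Kingston, Beard, and Holt \cite{KBH} proposed a way for a team of drones to divide a line segment evenly without central control. Each drone keeps estimates of the two borders and of the number of drones on each side of it. Neighbors that meet pool their estimates and fly together to the point where they believe their territories adjoin. A run has two parts: \emph{phase 1} lasts until all estimates are correct, and \emph{phase 2} lasts from then until every drone stays in its own territory. Taking the time to cross the segment as the unit, Kingston et al.\ claimed bounds of 3 and 2 for these phases, and hence a total of 5 for a team of any size.

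Davis, Humphrey, and Kingston \cite{DHK} refuted the claim about phase 1 with a three-drone example found by model checking. Avigad and van Doorn \cite{AvD} then settled phase 2, for which they proved the sharp bound $2-1/n$. For $n\ge3$ they also constructed runs in which phase 1 takes nearly $4-1/n$ and synchronization nearly $5-3/n$. Their upper bound was mechanized by Greve, Davis, and Humphrey \cite{GDH}. To our knowledge, it has remained open whether the total of 5 is correct, and whether phase 1 has any bound independent of $n$.

We answer both questions in the negative. Section~\ref{sec:problem} gives the model and the precise statements. In Section~\ref{sec:upper}, we replace the hypothesis of correct estimates in the theorem of Avigad and van Doorn by the hypothesis that the border estimates are consistent and bounded. This yields a bound of $O(\log^2 n)$, which improves to $O(\log n)$ if no drone undercounts by more than a constant factor. In Section~\ref{sec:lower}, we construct runs of the latter kind in which phase 1 takes time $\Omega(\log n)$.

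\section{The problem}
\label{sec:problem}

We use the model of \cite{AvD}, in different notation. Drones $1,\dots,n$ are ordered from left to right in $[0,1]$, and each moves left or right at unit speed. Drone $j$ has a \emph{left estimate} $(a,\ell)$ and a \emph{right estimate} $(b,m)$. The real numbers $a,b$ are its guesses for the borders, and the nonnegative integers $\ell,m$ are its guesses for the numbers of drones to its left and right. The correct estimates are $(0,j-1)$ and $(1,n-j)$.

We record the two estimates as points in the plane,
\[
 (\alpha,a)=(j-1-\ell,\ a),\qquad (\beta,b)=(j+m,\ b).
\]
A drone that takes over an estimate from its neighbor adds one to the count, so the point does not change. The drone's \emph{line} is the affine function whose graph joins its two points:
\[
 \lambda(z)=a+(b-a)\frac{z-\alpha}{\beta-\alpha}.
\]
Drone $j$ believes that it is responsible for $[\lambda(j-1),\lambda(j)]$. The length of this interval is the slope of $\lambda$, namely $(b-a)/(\ell+m+1)$.

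A \emph{group} is a maximal set of drones at the same position. A drone keeps its direction and estimates except as follows.
\begin{itemize}
\item At position $0$, drone $1$ sets its left estimate to the correct value and heads right. Drone $n$ behaves symmetrically at position $1$.
\item All members of a group then adopt the left point of its lowest-numbered member and the right point of its highest-numbered member. They thus share a line $\lambda$.
\item If drones $j$ and $j+1$ are in the same group, they travel together toward $\lambda(j)$. There they part, with $j$ heading left and $j+1$ heading right.
\end{itemize}
If drones $j-1,j,j+1$ are together at a position strictly between $\lambda(j-1)$ and $\lambda(j)$, the last rule gives drone $j$ conflicting instructions. As suggested in \cite{AvD}, we let it accompany either neighbor. All our results hold however these choices are made. Only finitely many events (meetings, partings, and visits to a border) occur in a bounded time \cite[Section 2]{AvD}. By the state at time $t$ we mean the state after the events at time $t$.

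A start configuration is \emph{consistent} if, after the updates at time $0$, every drone has $a<b$ and is located in $[a,b]$. It is \emph{$D$-bounded} if it is consistent and some interval of length $D$ contains $[0,1]$ and all the initial values of $a$ and $b$. Since left estimates are passed only to the right, and right estimates only to the left, a $D$-bounded start ensures that every drone has $0<b-a\le D$ at all times. We consider only consistent starts, so all lines have positive slope.

The drones are \emph{synchronized} at time $t$ if from then on each drone $j$ stays in $[(j-1)/n,\,j/n]$. Avigad and van Doorn proved the following.

\begin{theorem}[{\cite[Theorem 2.1]{AvD}}]
\label{thm:avd}
If all estimates are correct at time $t$, the drones are synchronized at time $t+2-1/n$.
\end{theorem}

In Section~\ref{sec:upper}, we obtain bounds that allow the estimates to be wrong.

\begin{theorem}
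\label{thm:upper}
There is an absolute constant $C$ with the following property. From any $D$-bounded start with $n\ge2$ drones, the estimates are correct and the drones are synchronized by time
\[
 CD(\ln n)^2 .
\]
If moreover $0<\theta\le1$ and each drone $j$ starts with $\ell\ge\theta(j-1)$ and $m\ge\theta(n-j)$, the same holds by time
\[
 CD\,\ln(2/\theta)\,\ln n .
\]
\end{theorem}

Neither bound requires an upper limit on the counts. In Section~\ref{sec:lower}, we show that a logarithm is unavoidable.

\begin{theorem}
\label{thm:lower}
For every $n\ge4$ there is a start configuration with the following properties. Each drone $j$ starts with $a=0$, $b=1$, $\ell\ge j-1$, and $m\ge n-j$. In every run, at some time $t\ge\frac12\ln(n/6)$, some drone $j$ has an incorrect estimate and lies outside $[(j-1)/n,\,j/n]$.
\end{theorem}

This start satisfies the hypotheses of Theorem~\ref{thm:upper} with $D=\theta=1$. So for every fixed $D\ge1$ and $0<\theta\le1$, the worst-case length of phase 1 and the worst-case time to synchronization are both $\Theta(\log n)$. The conjectured total of 5 fails as soon as $n>6e^{10}\approx1.3\times10^5$. For small teams, the lower bounds of \cite{AvD} remain better than ours.

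\section{An upper bound on phase 1}
\label{sec:upper}

Our plan is to follow the estimates as they pass from drone to drone. A left estimate moves to the right unless it is escorted back. We will bound the total distance over which estimates are escorted back, and deduce that the number of estimates still in play decays geometrically. Every statement in this section has a mirror image, with left and right exchanged, which we use freely.

The \emph{source} of an estimate is the number of the drone that had it initially. An estimate obtained at the left or right border has source $0$ or $n+1$, respectively. Write $p_j$ and $q_j$ for the current left and right sources of drone $j$. The rules preserve the inequalities
\[
 p_1\le\dots\le p_n,\qquad q_1\le\dots\le q_n,\qquad p_j\le j\le q_j.
\]
Over time, $p_j$ can only decrease and $q_j$ can only increase. A left source $p$ determines a point $(\alpha_p,a_p)$ with $\alpha_p\le p$, and a right source $q$ determines a point $(\beta_q,b_q)$ with $\beta_q\ge q-1$. We write $\lambda_{pq}$ for the line through them. If drone $j$ ever holds $p$ then $\alpha_p<j$, and if it ever holds $q$ then $j\le\beta_q$.

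\emph{Gap $j$} opens when drones $j$ and $j+1$ part, and closes when they meet. Let $\lambda$ be the line they share while together. The rules give two facts:
\begin{enumerate}[(R1)]
\item If they are moving right together at position $x$, then $x<\lambda(j)$. If they are moving left together, then $x>\lambda(j)$.
\item If gap $j$ opens at position $y$, then drone $j$ heads left, drone $j+1$ heads right, and $\lambda(j-1)<y<\lambda(j+1)$.
\end{enumerate}
The next lemma adapts Lemmas 3.1 and 3.5 of \cite{AvD} to incorrect estimates.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(a)]
\item Drone $j$ turns left only when it is with drone $j+1$ or at the right border.
\item An open gap closes within one unit of time. Between an opening of gap $j$ and its next closing, drones $j$ and $j+1$ travel the same distance to the right.
\item From time $2$ on, $p_1=0$ and $q_n=n+1$.
\end{enumerate}
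\end{lemma}

\begin{proof}
Suppose drone $j$ arrives at $x<1$ moving right, and drone $j+1$ is not there. Any other member of its group has a lower number, and so has been traveling with it. Hence no estimate changes. If there is another member, then $x\le\lambda(j-1)$ by (R1). So drone $j$ continues to the right, which proves (a).

For (b), let the two drones be at $x\le x'$ with the gap open. By (a), until they meet, drone $j$ moves left to some $z\le x$ and then right, while drone $j+1$ moves right to some $z'\ge x'$ and then left. They meet after time $z'-z-(x'-x)/2\le1$. If $x=x'$, each moves right for time $z'-x$.

For (c), drone $1$ is moving left by time $1$, and by (a) it then continues to the border.
\end{proof}

While gap $j$ is open, neither $p_{j+1}$ nor $q_j$ changes. After time $1$, every open gap was opened during the preceding unit of time, and the line shared at its opening was $\lambda_{p_{j+1}q_j}$. We call this the \emph{line of the gap}.

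In Lemmas~\ref{lem:width}--\ref{lem:count}, we fix $t_0\ge3$ and $s>0$, and assume that every line held at or after time $t_0-1$ has slope at most $s$. We first show that drones with the same right source follow one another closely.

\begin{lemma}
\label{lem:width}
Suppose that at time $t\ge t_0$, gap $i$ is open, drone $i+1$ is moving left, and $q_i=q_{i+1}$. Then drone $i+1$ has traveled at most $2s$ to the right since the gap opened.
\end{lemma}

\begin{proof}
Let $\lambda$ be the line of the gap and $y$ the position where it opened. Suppose drone $i+1$ turned left at position $y+w$, at time $t'$. Its sources have not changed since the opening, so its line has been $\lambda$ throughout. If $y+w\le\lambda(i+1)$, then by (R2), $w$ is less than twice the slope of $\lambda$.

Suppose instead that $y+w>\lambda(i+1)$. Then $i+1<n$, since drone $n$ turns left only at the border, where $\lambda(n)=1$. By Lemma~\ref{lem:basic}(a), drone $i+1$ was with drone $i+2$ at time $t'$. By (R1), they were not traveling together just before $t'$. So gap $i+1$ closed at $t'$. Just before then, drone $i+2$ was moving left, and $q_{i+2}=q_{i+1}$, because the meeting did not change $q_{i+1}$. Moreover, drone $i+1$ headed left when gap $i+1$ opened, so its whole run of length $w$ took place while that gap was open. By Lemma~\ref{lem:basic}(b), drone $i+2$ traveled a distance $w'\ge w$ to the right during that period.

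We can now repeat the argument for gap $i+1$ at a time just before $t'$, and so on. Since the indices increase, the first case eventually applies. The leftward runs of drones $i+1,i+2,\dots$ that we have traced join into a single leftward path ending at time $t$, so all the turns occur at or after $t-1$. The line in the last step therefore has slope at most $s$, and $w\le2s$.
\end{proof}

For integers $-1\le P<Q\le n+2$, define the \emph{window}
\[
 W=W_{P,Q}=\{j : P<p_j \text{ and } q_j<Q\},
\]
and put $r=Q-P$. A window is a set of consecutive drones with numbers strictly between $P$ and $Q$, and it can only shrink. After time $2$, the sets of left and right sources held in $W$ can also only shrink. Indeed, if a group lies in $W$ after sharing estimates, then all its members were in $W$ before.

\begin{lemma}
\label{lem:sweep}
If $P\ge0$ and all drones in $W$ have the same right source at time $t_0$, then $W$ is empty at time $t_0+4+4rs$.
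\end{lemma}

\begin{proof}
While $W$ is nonempty, let $k+1$ be its lowest member. Then $k\ge1$ and $p_k\le P$, so gap $k$ is open. Place a marker on drone $k$. As long as $W$ stays nonempty, $k$ changes only when gap $k$ closes. The resulting group then leaves $W$, and the marker passes to its highest member. Thus the marker moves continuously at unit speed, and visits fewer than $r$ drones.

From time $t_0+1$ on, gap $k$ was opened after $t_0$, and so $q_k=q_{k+1}$. By Lemmas~\ref{lem:width} and \ref{lem:basic}(b), the marker then travels at most $2s$ to the right on each drone except perhaps the last, on which it travels at most $1$ to the right. Its total leftward distance exceeds its total rightward distance by at most $1$. So it moves for less than $2(2rs+1)+1$ units of time after $t_0+1$.
\end{proof}

The next lemma is the algebraic constraint that limits shuttling. The idea of comparing the ratios $(b-c)/m$ comes from the first proof of Theorem 5.1 in \cite{AvD}, which treats a simplified model where the counts do not change as estimates are passed on. In the actual model the outcome of the comparison depends on the index $j$, but it can reverse only once.

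\begin{lemma}
\label{lem:sign}
For right sources $q,q'$ and a real number $c$, there is an affine function $\psi$ such that, for every left source $p$ and every $j$ with $\alpha_p<j<\min(\beta_q,\beta_{q'})$,
\begin{align*}
 \lambda_{pq}(j)<c<\lambda_{pq'}(j) &\quad\text{implies}\quad \psi(j)>0,\\
 \lambda_{pq'}(j)<c<\lambda_{pq}(j) &\quad\text{implies}\quad \psi(j)<0.
\end{align*}
\end{lemma}

\begin{proof}
Take $\psi(j)=(b_{q'}-c)(\beta_q-j)-(b_q-c)(\beta_{q'}-j)$. Let $\sigma,\sigma'$ be the slopes of $\lambda_{pq},\lambda_{pq'}$. These lines agree at $\alpha_p<j$, so the first hypothesis gives
\[
 \frac{b_q-c}{\beta_q-j}<\sigma<\sigma'<\frac{b_{q'}-c}{\beta_{q'}-j}.
\]
The second gives the reverse inequalities.
\end{proof}

For the next two lemmas, assume $0\le P<Q\le n+1$, so that $W$ contains neither drone $1$ nor drone $n$. Let $N$ be the number of left sources plus the number of right sources held in $W$ at time $t_0$. We consider only times from $t_0$ on.

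The \emph{messenger} of a left source $p$ is the highest-numbered drone that holds it. When this drone's group shares estimates, there are two possibilities. Either the group adopts $p$, and its highest member becomes the messenger, or it adopts a smaller source, and $p$ disappears for good. So for as long as it exists, a left messenger follows a continuous path at unit speed, along which its index and its right source never decrease. Symmetrically, the messenger of a right source is the lowest-numbered drone that holds it.

A messenger is \emph{active} while it is in $W$. A messenger that is inactive never becomes active later. Only the $N$ sources counted above can have active messengers. At any time, every source held in $W$ has an active messenger, except perhaps the largest left source and the smallest right source.

We say that a left messenger moves \emph{forward} when it moves right, and \emph{backward} otherwise. For right messengers the directions are reversed. Fix $c\in(0,1)$ different from the positions of all events, the positions at time $t_0$, and the values at $0,\dots,n$ of all lines that occur. This excludes only countably many $c$. A \emph{passage} is a crossing of $c$ by an active messenger.

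Consider a backward passage of the messenger of a left source $p$, with index $k$ and right source $q$. Gap $k$ is open and has line $\lambda_{p'q}$, where $p'=p_{k+1}>p$. So drone $k$ has met drone $k-1$ since that gap opened. Had they parted afterward, drone $k$ would still be moving right, by Lemma~\ref{lem:basic}(a). Hence its group is $\{i+1,\dots,k\}$ with $i+1\le k-1$, and (R1) gives
\begin{equation}
\label{eq:back}
 \lambda_{pq}(k-1)<c.
\end{equation}
Call the passage \emph{idle} if $q_i=q$, and \emph{marginal} if $\lambda_{p'q}(k-1)<c$. Use the mirror definitions for right messengers. Let $E(c)$ be the number of idle passages plus the number of marginal passages.

\begin{lemma}
\label{lem:error}
We have $\int_0^1E(c)\,dc\le4rsN$.
\end{lemma}

\begin{proof}
An active left messenger has fewer than $r$ different indices. While its index is $k$, gap $k$ stays open, the sources $p'$ and $q$ are fixed, and the messenger makes at most one leftward run. It suffices to show that on this run each of the two kinds of passage confines $c$ to an interval of length $2s$.

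In a marginal passage, $c$ lies to the left of the position where gap $k$ opened. So (R2) gives
\[
 \lambda_{p'q}(k-1)<c<\lambda_{p'q}(k+1)\le\lambda_{p'q}(k-1)+2s.
\]
In an idle passage, gap $i$ has line $\lambda_{pq}$. If it opened at $y$, then \eqref{eq:back}, Lemma~\ref{lem:width}, and (R2) give
\[
 \lambda_{pq}(k-1)<c\le y+2s<\lambda_{pq}(i+1)+2s\le\lambda_{pq}(k-1)+2s.\qedhere
\]
\end{proof}

We now come to the main step of the argument.

\begin{lemma}
\label{lem:count}
The number of backward passages at $c$ is at most $3N+E(c)$.
\end{lemma}

\begin{proof}
Call a forward passage \emph{accompanied} if the messenger's group has at least two members. In a backward passage that is not idle, the drone at the other end of the group is an active messenger of the opposite kind, and it makes an accompanied forward passage. A group has at most one messenger of each kind. So it suffices to show that the number of accompanied forward passages is at most $3N$ plus the number of marginal passages.

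Set aside the last accompanied forward passage of each messenger. This accounts for at most $N$ passages. We will charge each of the others to a pair of sources.

Consider one of them, made by the messenger of a left source $p$. The messenger is still active when it next crosses $c$, and in between it is to the right of $c$. Follow the quantity $\lambda(k-1)$, where $\lambda$ and $k$ are its current line and index. This exceeds $c$ at the forward passage by (R1), and is less than $c$ at the backward passage by \eqref{eq:back}. It changes only when the gap to the right of the messenger closes. Choose a closing in between at which it drops from above $c$ to below $c$. Suppose that this event changes the messenger's index from $j$ to $k>j$, and its right source from $q'$ to $q$. Then
\begin{equation}
\label{eq:charge}
 \lambda_{pq}(j)\le\lambda_{pq}(k-1)<c<\lambda_{pq'}(j-1)<\lambda_{pq'}(j).
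\end{equation}
In particular, $q'\ne q$. Just before the event, drones $j+1,\dots,k$ were moving left together, with right source $q$. So drone $j+1$ was the messenger of $q$, and $q'<q$ were consecutive among the surviving right sources. We charge the passage to the pair $(q',q)$, at the time of this event. Passages of right messengers are charged symmetrically to pairs of left sources. A pair receives at most one charge at any given time.

Both sources in a charged pair are among the $N$ held in $W$ at time $t_0$. There are at most $N$ consecutive pairs of these sources initially, and each disappearance of one of them creates at most one more. So at most $2N$ pairs are ever charged.

We claim that between two successive charges to $(q',q)$, the messenger of $q$ makes a marginal passage. This will finish the proof, since for a given $q$ the time intervals between successive charges to the same pair are disjoint.

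Use the notation above for the first of the two charges. It occurs to the right of $c$, so by \eqref{eq:charge} the whole group moves left, with the messenger of $q$ as its lowest member. The source $p$ survives until its messenger has crossed $c$. So any group encountered on the way also has left source $p$. After such an encounter the line is still $\lambda_{pq}$, the highest member is still $k$, and the enlarged group continues left. In particular, the messenger of $q$ crosses $c$ without running into another left messenger, and hence before the second charge.

The second charge also occurs to the right of $c$, say at the closing of gap $j''$, and the messenger of $q$ is active just before it. So this messenger makes a backward passage between the two charges. Its index $j'$ at that passage satisfies $j''<j'\le j$. If its left source is then $\tilde p$, its line is $\lambda_{\tilde pq}$ and the line of gap $j'-1$ is $\lambda_{\tilde pq'}$. If the passage is not marginal, the mirror images of \eqref{eq:back} and of the definition give
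\begin{equation}
\label{eq:reverse}
 \lambda_{\tilde pq'}(j')<c<\lambda_{\tilde pq}(j').
\end{equation}
Drone $j+1$ held $q$ just before the first charge, and held $q'$ when gap $j$ opened. So $j$, $j'$, and $j''$ are all less than $\min(\beta_q,\beta_{q'})$, and Lemma~\ref{lem:sign} applies. By \eqref{eq:charge} at the two charges, $\psi(j)>0$ and $\psi(j'')>0$. By \eqref{eq:reverse}, $\psi(j')<0$. This is impossible for an affine function, which proves the claim.
\end{proof}

\begin{lemma}
\label{lem:stage}
There is an absolute constant $C_0$ with the following property. Suppose that from time $t\ge2$ on, every line held by a drone has slope at most $s$. Then for each integer $K$ with $1\le K\le n$, every drone $j$ has $q_j-p_j>K$ from time $t+C_0(1+Ks)\ln(2K)$ on.
\end{lemma}

\begin{proof}
First take a window with $0\le P<Q\le n+1$, and any $t_0\ge t+1$. Integrating Lemma~\ref{lem:count} over $c$ and using Lemma~\ref{lem:error}, we find that active messengers travel a total distance of at most $(3+4rs)N$ backward. The forward distance of each exceeds its backward distance by at most $1$. So the sum of the times for which they are active is at most $(7+8rs)N$.

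Let $\tau=4(7+8rs)$, and let $N'$ be the number of sources held in $W$ at time $t_0+\tau$. At least $N'-2$ messengers are active throughout $[t_0,t_0+\tau]$. So if $N\ge4$, then
\[
 N'-2\le N/4\le(N-2)/2.
\]
Initially $N\le2r$. After $\lceil\log_2(2r)\rceil$ periods of length $\tau$, at most three sources remain. Then $W$ has at most one left source or at most one right source. By Lemma~\ref{lem:sweep} or its mirror image, it is empty after a further time $4+4rs$.

Next take a window $W_{-1,Q}$ with $1\le Q\le n+1$. Once $W_{0,Q}$ is empty, all drones in $W_{-1,Q}$ have left source $0$. By the mirror image of Lemma~\ref{lem:sweep}, this window too is empty after a further time $4+4rs$. The windows $W_{P,n+2}$ with $0\le P\le n$ are symmetric.

Finally, a drone with sources satisfying $q-p\le K\le n$ belongs to $W_{p-1,q+1}$. This window is of one of the kinds above and has $r\le K+2$. All such windows are empty by time $t+O((1+Ks)\ln(2K))$.
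\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $K_0=1$ for the first bound and $K_0=\lceil\theta n\rceil$ for the second. The inequalities $\ell\ge\theta(j-1)$ and $m\ge\theta(n-j)$ are preserved by the rules. So in either case every drone always has $\ell+m+1\ge K_0$, and all slopes are at most $D/K_0$.

Let $K_{h+1}=\min(2K_h,n)$. Suppose that from some time $t\ge2$ on, all slopes are at most $D/K_h$. By Lemma~\ref{lem:stage}, after a further time $C_0(1+2D)\ln(2n)$ the sources of every drone satisfy $q-p>K_{h+1}$. From then on $\beta_q-\alpha_p\ge q-p-1\ge K_{h+1}$, so all slopes are at most $D/K_{h+1}$.

Starting at time $2$, after at most $\log_2(2n/K_0)$ such steps every drone has $q-p>n$. This means that $p=0$ and $q=n+1$, so all estimates are correct. By Theorem~\ref{thm:avd}, the drones are synchronized by time
\[
 4+C_0(1+2D)\ln(2n)\log_2(2n/K_0).
\]
Since $D\ge1$, both bounds follow.
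\end{proof}

\section{Lower bounds}
\label{sec:lower}

The examples in \cite{DHK,AvD} keep the drones close together and send them from one border to the other a few times. Avigad and van Doorn also raised the possibility that repeated regrouping in pairs could prolong this. Our example uses such regrouping, but keeps the pairs spread across the interval. In each round every drone in play changes partners, and one drone at each end drops out. The estimates are chosen so that the remaining pairs spread out to fill the space. A round with $h$ pairs then takes time at least about $1/(2h)$, and the total is a harmonic sum.

Let $n\ge4$, $H=\lfloor n/2\rfloor$, and $M=n-2$. For integers $0\le u\le h\le H$, let
\[
 \mu_{h,u}(z)=\frac{z+Mu}{n+Mh}
\]
be the line with left point $(-Mu,0)$ and right point $(n+M(h-u),1)$. Put
\[
 X_h(u)=\mu_{h,u}(H-h+2u)=\frac{H-h+nu}{n+Mh},
 \qquad
 d_h=\frac{n}{n+Mh}\ge\frac1{h+1}.
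\]
The positions $X_h(0),\dots,X_h(h)$ are spaced $d_h$ apart. They lie in $[0,1]$, and in $(0,1)$ if $h<H$.

The start configuration is as follows. With $u=\lfloor j/2\rfloor$, drone $j$ starts at $X_H(u)$ with estimates
\[
 (a,\ell)=(0,\ j-1+Mu),\qquad (b,m)=(1,\ n-j+M(H-u)).
\]
It heads left if $j$ is even and right if $j$ is odd. Thus drones $2u$ and $2u+1$, when both exist, share the line $\mu_{H,u}$ and are just parting. A left estimate is correct exactly when its source is at most $1$, and a right estimate is correct exactly when its source is at least $2H$.

Rounds are numbered downward from $H$. Define times by $T_H(u)=0$ and
\begin{equation}
\label{eq:times}
\begin{split}
 T_h(u)=\max\{\,&T_{h+1}(u)+X_h(u)-X_{h+1}(u),\\
                &T_{h+1}(u+1)+X_{h+1}(u+1)-X_h(u)\,\}.
\end{split}
\end{equation}

\begin{lemma}
\label{lem:times}
For $0\le u<h$, we have $|T_h(u+1)-T_h(u)|\le d_h-d_H<d_h$. For $0\le u\le h$, we have $T_h(u)\ge\frac12(d_{h+1}+\dots+d_H)$.
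\end{lemma}

\begin{proof}
Both statements hold for $h=H$, and we use downward induction. When $u$ increases by one, each of the two terms in \eqref{eq:times} changes by at most
\[
 (d_{h+1}-d_H)+(d_h-d_{h+1})=d_h-d_H
\]
in absolute value, and hence so does their maximum. Also, the maximum is at least the average of the two terms, which is $\frac12\bigl(T_{h+1}(u)+T_{h+1}(u+1)+d_{h+1}\bigr)$.
\end{proof}

The first inequality says that neighboring events in a round are too far apart for a drone to get from one to the other. This keeps the pairs from interfering with each other.

\begin{lemma}
\label{lem:schedule}
Let $0\le u\le h\le H$ and $i=H-h+2u$. In every run, at time $T_h(u)$, drones $i$ and $i+1$ are at $X_h(u)$ and hold the two points defining $\mu_{h,u}$. Drone $i$ is heading left and drone $i+1$ is heading right. (For $h=H$, the indices $0$ and $n+1$ are to be ignored.)
\end{lemma}

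\begin{proof}
The case $h=H$ is the start configuration. Assume the statement for $h+1$. Then drone $i$ leaves $X_{h+1}(u)$ to the right at time $T_{h+1}(u)$, and drone $i+1$ leaves $X_{h+1}(u+1)$ to the left at time $T_{h+1}(u+1)$. By Lemma~\ref{lem:times}, these times differ by less than the distance between the two positions, so the two drones cannot meet between the two times. By Lemma~\ref{lem:basic}(a), each keeps its direction until they do meet. No other drone can catch up with either one before or at that meeting.

They therefore form a group of two, with left point $(-Mu,0)$ and right point $(n+M(h-u),1)$. Their line is $\mu_{h,u}$, and they head for $X_h(u)$. If they meet at position $z$ at time $t$, the two terms in \eqref{eq:times} equal $t+(X_h(u)-z)$ and $t-(X_h(u)-z)$. So unless their estimates change on the way, they reach $X_h(u)$ at time $T_h(u)$ and part there.

It remains to rule out such a change, up to and including the moment of arrival. Suppose there is one, and take the earliest among all pairs in round $h$. By symmetry of the argument, assume that the pair concerned is moving right. It must have run into drone $i+2$, say at time $t^*\le T_h(u)$.

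If $u=h$, the pair already has the correct right estimate. Since sources are ordered, so does every drone to its right, and the encounter changes neither of the pair's estimates.

If $u<h$, drone $i+2$ belongs to the next pair of round $h$, and it has kept to its schedule up to time $t^*$. It is therefore within distance $|t^*-T_h(u+1)|$ of $X_h(u+1)$. The encounter takes place at $X_h(u)-(T_h(u)-t^*)$. Hence
\[
 d_h+T_h(u)-t^*\le|t^*-T_h(u+1)|\le T_h(u)-t^*+|T_h(u)-T_h(u+1)|,
\]
which contradicts Lemma~\ref{lem:times}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:schedule} with $h=1$ and $u=0$. At time $T_1(0)$, drone $H$ believes that there are $n+M$ drones. Its position is $(H-1)/(n+M)$, which is less than $(H-1)/n$. By Lemma~\ref{lem:times},
\[
 T_1(0)\ge\frac12\sum_{h=2}^H\frac1{h+1}\ge\frac12\ln\frac{H+2}3\ge\frac12\ln\frac n6.\qedhere
\]
\end{proof}

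\section{Conclusions}

The two phases of the algorithm behave differently. Phase 2 takes less than two units of time for every team, whereas phase 1 has no bound independent of $n$. Wrong counts alone are enough to cause this. For consistent starts with bounded border estimates and undercounting by at most a constant factor, the worst case has order exactly $\log n$.

Two questions remain open. For fixed $D$ and arbitrary counts, our bounds are $\Omega(\log n)$ and $O(\log^2 n)$, and we do not know whether the second logarithm is needed. We also do not know whether the dependence on $D$ can be removed. Lemma~\ref{lem:basic} shows that from any consistent start, the correct estimates advance by at least one drone in each unit of time after time $2$, so phase 1 ends by time $n+1$. We have not proved a sublinear bound that is uniform over all border estimates.

\end{document}
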